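# Quasi-optimality of dynamical low-rank approximation with an overestimated rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-optimal error bound is proved for the time-continuous dynamical low-rank approximation of matrix differential equations. It needs no lower bound on singular values and no assumption that the vector field is nearly tangent to the low-rank manifold. The right-hand side is assumed to be smooth and non-stiff, with a bounded number of Kronecker terms and a low-rank source, and the solution is assumed to be analytic in time. If the solution stays within $\delta$ of the matrices of rank $r_0$, then the approximation of rank
$$r_0\,\log(1/\delta)\,\bigl(n+\log(1/\delta)\bigr)^{o(1)}$$
has error $O(\delta)$, with a constant independent of the matrix size $n$. The equations of motion are unchanged. Only the starting value is randomly perturbed, by an amount that may be exponentially small in $n$, and the bound holds with overwhelming probability. A rank-adaptive version needs no more than this rank. Its error is proportional to its tolerance, up to a factor polynomial in $n$ and the logarithm of the tolerance. Examples show that the Kronecker structure cannot be dropped, and that basis update and Galerkin steps alone can fail for every starting value of rank one.

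**Keywords** dynamical low-rank approximation · quasi-optimality · rank adaptivity · matrix differential equations

**Mathematics Subject Classification** 65L05 · 65L70 · 65F55

## 1 Introduction

In [7], Ceruti, Kusch and Lubich introduced the rank-adaptive basis update and Galerkin (BUG) integrator. Their error bound contains a number $\varepsilon$, an assumed bound for the component of the vector field normal to the low-rank manifold. They remark that the bound cannot explain the benefit of a tighter truncation tolerance, because nothing ties $\varepsilon$ to the tolerance or to the rank. This gap is already present in the time-continuous model of Koch & Lubich [12], and we address it there. For a class that includes linear equations with a bounded number of bounded Kronecker terms, we show that low-rank approximability of the solution makes dynamical low-rank approximation accurate, provided that the rank is overestimated and the starting value is generic.

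The quasi-optimality results of Koch & Lubich [12], Conte & Lubich [8] and Feppon & Lermusiaux [10] depend on lower bounds for singular values or for their gaps. The robust bounds that originate with Kieri, Lubich & Walach [11] assume a small $\varepsilon$ instead. For particular starting values this assumption fails, and so does the approximation; see Appelö & Cheng [3] and Lam, Ceruti & Kressner [14]. Error bounds together with near-optimal ranks were obtained by Bachmayr, Dolbeault & Sachsenmaier [4] and by Dolbeault, Sachsenmaier & Zoccolan [9], with rank overheads that are negative powers of the step size. Their methods use the full right-hand side. The methods studied here use only its tangential part.

In Section 2 we formulate a fixed-rank and a rank-adaptive method and state their error and rank bounds.

In Section 3 we estimate the normal component. Three facts enter:

- The flow on the low-rank manifold changes volume at a rate that does not depend on singular values.
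- Modes with small singular values move slowly for most of the time.
- While they move slowly, a large normal component makes the flow strongly unstable, so that only a tiny volume of solutions can sustain it.

The first fact reflects the minimality of determinantal varieties (Kozhasov [13]). The rates in the third come from the principal curvatures computed in [10], where almost sure convergence of the gradient flow for a fixed matrix is also shown. The fast rotation of weakly occupied modes is familiar in quantum dynamics; see Manthe [15]. Our volume estimate is in the spirit of Bowen & Ruelle [6].

In Section 4 we bound the small singular values of the approximation by a small fraction of its own error. This closes the estimate of Section 3 and proves the theorems.

In Section 5 we return to the integrator of [7] and give two counterexamples.

The results are asymptotic, and the exponents produced by the proofs are far too large for practical error estimation. We do not prove bounds that are uniform in a step size, and we do not treat tensors.

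Matrices have entries in $\mathbb K=\mathbb R$ or $\mathbb C$ and, unless indicated, size $m\times n$ with $m\le n$. We use the real inner product $\langle X,Z\rangle=\operatorname{Re}\operatorname{tr}X^*Z$, the Frobenius norm $\|\cdot\|$ and the spectral norm $\|\cdot\|_2$. The real dimension of $\mathbb K^{m\times n}$ is $d\le 2n^2$. The manifold $\mathcal M_r$ of rank-$r$ matrices carries the induced volume $\operatorname{vol}$.

## 2 Dynamical low-rank approximation with padded starting values

After a rescaling of time, we consider
$$\dot A(t)=F(t,A(t)),\qquad A(0)=A_0,\qquad 0\le t\le1. \tag{1}$$
For $Y\in\mathcal M_r$ with pseudoinverse $Y^+$, let $P=YY^+$ and $Q=Y^+Y$, and put $P^\perp=I-P$ and $Q^\perp=I-Q$. The dynamical low-rank approximation [12] solves
$$\dot Y=F(t,Y)-N,\qquad N=P^\perp F(t,Y)\,Q^\perp , \tag{2}$$
on $\mathcal M_r$. Here $N$ is the normal component of the vector field.

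### 2.1 Formulation of the methods

Let $Y_*=US_*V^*\in\mathcal M_r$. In orthonormal bases that extend $U$ and $V$, a tangent matrix $X$ at $Y_*$ has blocks $X_{11},X_{12},X_{21}$ and $X_{22}=0$. We use the orthographic chart (cf. [1])
$$X\mapsto Y_*+X+\begin{pmatrix}0&0\\0&X_{21}(S_*+X_{11})^{-1}X_{12}\end{pmatrix},\qquad \|X\|\le\sigma_r(Y_*)/8. \tag{3}$$
The last term is normal at $Y_*$ and has Lipschitz constant at most $2/7+1/49<1/2$. The volume element of the chart therefore lies between $1$ and $2^d$. Its image contains every $Y\in\mathcal M_r$ with $\|Y-Y_*\|\le\sigma_r(Y_*)/8$.

Given $\bar Y$ of rank less than $r$ and $0<\eta\le1$, an *$\eta$-padding of $\bar Y$ to rank $r$* is obtained as follows.

1. Write a singular value decomposition $\bar Y=USV^*$ with $r$ columns. The columns belonging to zero singular values are arbitrary orthonormal completions.
2. Put $Y_*=U(S+\eta'I)V^*$ with $\eta'=\eta/(2\sqrt r)$.
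3. Draw $X$ uniformly from the ball of radius $\eta'/8$ in the tangent space at $Y_*$, and return its image under (3).

The result lies within $\eta$ of $\bar Y$. Since the ball contains a cube of side $\eta'/(4\sqrt d)$, its density with respect to $\operatorname{vol}$ is at most $(8d/\eta)^d$.

**Fixed-rank method.** Pad an approximation $\bar Y$ of $A_0$ to rank $r$, and solve (2).

**Rank-adaptive method with tolerance $\vartheta>\eta$.** Pad $\bar Y$ to rank $r=\operatorname{rank}\bar Y+1$, and solve (2) until $\sigma_r(Y(t))=\vartheta$. Then take $Y(t)$ as the new $\bar Y$ and repeat. Should $r\ge m$ be called for, continue with the full equation.

### 2.2 Quasi-optimality and robust error bound

Let $\mathcal B=\{Y:\|Y\|\le3\}$ and $L\ge1$. We use the following conditions.

1. $F$ is twice continuously differentiable in the real sense. On $[0,1]\times\mathcal B$, it is bounded by $L$ together with its first and second derivatives.
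2. $\|A(t)\|\le2$ on $[0,1]$, and $A$ has a holomorphic extension, bounded by $L$, to the complex $1/L$-neighbourhood of $[0,1]$.
3. With constant $m\times m$ matrices $B_j$, we have on $[0,1]\times\mathcal B$
$$F(t,Y)=\sum_{j=1}^JB_j\,Y\,C_j(t,Y)+G(t),\qquad \sum_{j=1}^J\|B_j\|_2\,\|C_j(t,Y)\|_2\le L .$$

We denote by $\ell\in[0,L]$ a one-sided Lipschitz constant of $F$ on $\mathcal B$. For linear Schrödinger equations, $\ell=0$.

For $\dot A=\sum_jB_jAC_j$ with constant coefficients, all three conditions hold after scaling $A_0$, with $L$ depending only on $\sum_j\|B_j\|_2\|C_j\|_2$. Condition 3 also admits nonlinear equations, such as Riccati equations. The case $J=0$, $G=\dot A$ is the approximation of a given matrix curve, as in [12].

Let $\gamma(k)$ be the dimension of the span of all products of at most $k$ of the $B_j$, the identity included. Then $\gamma(k)\le(J+1)^k$, and $\gamma(k)\le(k+1)^J$ if the $B_j$ commute.

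The benchmark is a rank $r_0\ge1$ and an accuracy $\delta$ such that
$$\min_{\operatorname{rank}X\le r_0}\|A(t)-X\|\le\delta\quad(0\le t\le1),\qquad \operatorname{rank}\bar Y\le r_0,\qquad\|\bar Y-A_0\|\le\delta. \tag{4}$$
In both theorems, $c$ is a sufficiently large constant that depends only on $L$, and $\Lambda\ge\max(n,16)$ is a free parameter. We set
$$r_*=\bigl\lceil c\,r_0\,\gamma(k)\log(2/\delta)\bigr\rceil,\qquad k=\min\{j\ge1:\ j!\ge L^j\Lambda^{2c}\}. \tag{5}$$

**Theorem 1 (Quasi-optimality).** *Assume conditions 1–3 and (4). Let $r_*\le r<m$ and $e^{-\Lambda}\le\eta\le\Lambda^{-c}\delta$. Let $Y$ solve (2), starting from an $\eta$-padding of $\bar Y$ to rank $r$. In each of the following cases, with probability at least $1-e^{-\Lambda}$, the solution $Y$ exists on $[0,1]$ and satisfies the stated bound there.*

*(a) If the columns of all $G(t)$ lie in one space of dimension at most $r_0$, and $\delta\le e^{-\ell}/3$, then*
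$$\|Y(t)-A(t)\|\le2e^{\ell}\,\delta .$$

*(b) If $G$ is arbitrary and $\delta\le\Lambda^{-c}$, then $\|Y(t)-A(t)\|\le\Lambda^c\delta$.*

Admissible values of $\eta$ exist when $\Lambda$ is a suitable constant multiple of $n+\log(1/\delta)$. We have $k=O(\log\Lambda/\log\log\Lambda)$. Thus, for fixed $J$ and $L$,
$$r_*\le r_0\log(2/\delta)\,\Lambda^{O(1/\log\log\Lambda)} .$$
For commuting $B_j$ this improves to $r_*=O\bigl(r_0\log(2/\delta)(\log\Lambda)^J\bigr)$. The singular values of $A(t)$ may cross, vanish and reappear, and $A_0$ may have rank one.

**Theorem 2 (Rank adaptivity).** *Assume conditions 1 and 2. Let $\|\bar Y-A_0\|\le\vartheta$, $\ \delta:=\Lambda^c\vartheta\le1$ and $e^{-\Lambda}\le\eta\le\Lambda^{-c}\vartheta$. With probability at least $1-e^{-\Lambda}$, the rank-adaptive approximation exists on $[0,1]$ and has the following properties.*

*(a) It satisfies $\|Y(t)-A(t)\|\le\delta$ for $0\le t\le1$.*

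*(b) If also condition 3, the bounds (4) for this $\delta$, and the condition on $G$ in Theorem 1(a) hold, and if $r_*<m$, then its rank never exceeds $r_*$.*

Both theorems are proved in Section 4.

## 3 The normal component near the exact solution

In this section we assume conditions 1 and 2, and $1\le r<m$. From now on, $a\lesssim b$ means $a\le\Lambda^{c'}b$ with an exponent $c'$ that depends only on $L$.

**Proposition 1.** *There is $c_0=c_0(L)\ge0$ with the following property. For $0\le t_0<1$ and $e^{-\Lambda}\le\vartheta\le\lambda\le1$, there is a set $\mathcal E\subset\mathcal M_r$ with $\operatorname{vol}\mathcal E\le\exp(-\Lambda^4)$ such that every solution of (2) with $Y(t_0)\notin\mathcal E$ and*
$$\|Y(t)-A(t)\|\le\lambda,\qquad\sigma_r(Y(t))\le\vartheta\qquad(t_0\le t<t_1\le1)$$
*extends to $t_1$ within $\mathcal M_r$ and satisfies*
$$\int_{t_0}^{t_1}\|N\|\,dt\le\Lambda^{c_0}\sqrt{\lambda\vartheta}.$$

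### 3.1 Differences of solutions and change of volume

Let $Y,\tilde Y\in\mathcal M_r$ and $E=\tilde Y-Y$, and mark quantities belonging to $\tilde Y$ with a tilde. From $\tilde P-P=P^\perp\tilde P-P\tilde P^\perp$ and its analogue for $Q$ we obtain
$$\tilde P-P=P^\perp E\tilde Y^++Y^{+*}E^*\tilde P^\perp,\qquad \tilde Q-Q=Q^\perp E^*\tilde Y^{+*}+Y^+E\tilde Q^\perp. \tag{6}$$
We also need Wedin's identity [17],
$$\tilde Y^+-Y^+=-\tilde Y^+EY^++\tilde Y^+\tilde Y^{+*}E^*P^\perp+\tilde Q^\perp E^*Y^{+*}Y^+. \tag{7}$$
Insert (6) into
$$\tilde N-N=P^\perp(\tilde F-F)\tilde Q^\perp-(\tilde P-P)\tilde F\tilde Q^\perp-P^\perp F(\tilde Q-Q).$$
For two solutions of (2) this gives the exact equation
$$\begin{aligned}\dot E={}&Y^{+*}E^*\tilde N+NE^*\tilde Y^{+*}\\&+P^\perp E\,(\tilde Y^+\tilde F\tilde Q^\perp)+(P^\perp FY^+)\,E\,\tilde Q^\perp\\&+(\tilde F-F)-P^\perp(\tilde F-F)\tilde Q^\perp .\end{aligned} \tag{8}$$
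In the second line, $F$ and $\tilde F$ may be replaced by the velocities of $Y$ and $\tilde Y$. For solutions in $\mathcal B$, the third line has norm at most $L\|E\|$.

**Lemma 1.** *(a) Let $\mathcal X\subset\mathcal M_r$ be a Borel set of values at $t_0$ whose solutions exist and stay in $\mathcal B$ up to time $t\le1$. Then $\operatorname{vol}\mathcal X$ is at most $e^{dL}$ times the volume of its image at time $t$.*

*(b) The values at $t_0$ whose solutions break down at some time $t_1\le1$ while staying in $\mathcal B$ form a null set.*

*Proof.* (a) Letting $\tilde Y\to Y$ in (8) gives the derivative of the vector field in a tangent direction $E$. The first line interchanges the two off-diagonal blocks and annihilates the block $PEQ$, so its trace is zero. The second line is normal. Hence the divergence on $\mathcal M_r$ is at most $dL$ in modulus, and Liouville's formula applies.

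(b) We use the avoidance argument of Aizenman [2]. The variation of $Y=USV^*$ is the orthogonal sum $\delta U\,SV^*+U\,\delta S\,V^*+US\,\delta V^*$, where $U^*\delta U=0$ and $V^*\delta V=0$. Relative to Lebesgue measure in $S$ and the volumes of the two compact Grassmannians, $\operatorname{vol}$ therefore has density $|\det S|^{(m+n-2r)\dim_{\mathbb R}\mathbb K}$. The exponent is at least $2$. Hence $\{Y\in\mathcal M_r\cap\mathcal B:\sigma_r(Y)\le s\}$ has volume $O(s^2)$ as $s\to0$.

Solutions in $\mathcal B$ have speed at most $L$, and can break down only by $\sigma_r\to0$. Such a solution satisfies $\sigma_r\le Ls$ at one of the times $t_0+js$, $0\le j\le1/s$. By (a), its starting value lies in a set of volume $O(s)$. Let $s\to0$. ∎

### 3.2 A moving frame and a change of time

By Bernstein's theorem [16, Ch. 8], applied to $\ddot A$, there are polynomials of degree $M$ that approximate $A$ in $C^2[0,1]$ with error at most $Ce^{-M/C}$, where $C=C(L)$. We fix such a polynomial $\hat A$ of degree $\lesssim1$ with error at most $e^{-\Lambda}$.

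**Lemma 2.** *For $e^{-\Lambda}\le\lambda\le1$ there are a smooth function $w(t)\ge1$ and smooth square matrices $\Omega(t)$, $\Theta(t)$ with*
$$\int_0^1w\,dt\lesssim1,\qquad\|\Omega\|\le1,\qquad\|\Theta\|\le1,$$
*such that the following holds. Along every solution of (2) with $\|Y-A\|\le\lambda$ on an interval, the matrix*
$$R=F(t,Y)/w-\Omega Y-Y\Theta$$
*has maximum norm and total variation $\lesssim\lambda$ on that interval.*

*Proof.* Let $X(t)$ solve the Sylvester equation $\hat A\hat A^*X+X\hat A^*\hat A+\lambda^2X=\dot{\hat A}$. Let $a_i\le3$ be the singular values of $\hat A$, continued by zeros, and let $b_{ij}$ be the entries of $\dot{\hat A}$ in the singular bases. Define
$$\kappa^2=\|X\hat A^*\|^2+\|\hat A^*X\|^2+\lambda^2\|X\|^2=\sum_{i,j}\frac{|b_{ij}|^2}{a_i^2+a_j^2+\lambda^2},$$
and put
$$w=\sqrt{1+\kappa^2},\qquad\Omega=X\hat A^*/w,\qquad\Theta=\hat A^*X/w,\qquad X_0=\lambda X/w .$$
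The three matrices have norm at most $1$.

For $\mu>0$, let $\Pi_\mu(t)$ be the orthogonal projection onto the range of $\binom{\hat A}{\mu I}$. The orthogonal complement is the range of $\binom{\mu I}{-\hat A^*}$. The differential form of (6) therefore yields
$$\|\dot\Pi_\mu\|^2=2\sum_{i,j}\frac{\mu^2|b_{ij}|^2}{(\mu^2+a_i^2)(\mu^2+a_j^2)} .$$
Given $(i,j)$, let $x=(a_i^2+a_j^2+\lambda^2)^{1/2}\in[\lambda,5]$. There is a value $\mu=2^l\lambda$ with integer $l\ge0$ and $x\le\mu<2x$. For this $\mu$, the coefficient of $|b_{ij}|^2$ in the sum is at least $1/(16x^2)$. Hence
$$\kappa\le3\sum_{2^l\lambda\le10}\|\dot\Pi_{2^l\lambda}\| ,$$
and this sum has $\lesssim1$ terms.

The real coordinates of $\Pi_\mu$ are rational functions of $t$ of degree $\lesssim1$, bounded by $1$. They have $\lesssim1$ intervals of monotonicity, and hence total variation $\lesssim1$. This proves $\int w\lesssim1$.

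By Cramer's rule, each real coordinate of $\Omega$, $\Theta$, $X_0$ and $1/w$ has the form $p/\sqrt{1+\kappa^2}$, with $p$ and $\kappa^2$ rational of degree $\lesssim1$. Its derivative is a rational function of degree $\lesssim1$ divided by $w^3$. So these bounded functions also have total variation $\lesssim1$.

With $E=Y-\hat A$ and $\Phi=F(t,Y)-\dot{\hat A}$, the Sylvester equation gives
$$R=\Phi/w+\lambda X_0-\Omega E-E\Theta .$$
We have $\|E\|\le2\lambda$, and $\Phi=F(t,Y)-F(t,A)+\dot A-\dot{\hat A}$ has norm $\lesssim\lambda$. Thus $\|R\|\lesssim\lambda$. Since $N=wP^\perp RQ^\perp$, it follows that $\|\dot E\|=\|\Phi-N\|\lesssim w\lambda$. Differentiating $\Phi$ and using condition 1 gives $\|\dot\Phi\|\lesssim w\lambda$. So $E$ and $\Phi$ have total variation $\lesssim\lambda$, and the product rule gives the same for $R$. ∎

For the rest of Section 3 we use the time $\tau=\int_0^tw\,dt$, which ranges over $[0,\tau_*]$ with $\tau_*\lesssim1$. It is the same for all solutions. A prime denotes $d/d\tau$, and we write $F,N$ for $F/w,N/w$. Then (2), (8) and the integral of $\|N\|$ keep their form, and $L$ remains a bound and a Lipschitz constant for $F$. Moreover,
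$$Y'=\Omega Y+Y\Theta+Z,\qquad N=P^\perp RQ^\perp,\qquad Z=R-N. \tag{9}$$

### 3.3 Slow motion of the weak modes

**Lemma 3.** *Let $Y$ be a solution with $\|Y-A\|\le\lambda$ on an interval, and let $s>0$. There is a function $f\ge0$ with $\int f\,d\tau\lesssim\lambda$, uniformly in $s$, such that the following holds with $g=1+\sqrt{f/s}$. Wherever $\sigma_r(Y)\ge s/4$,*
$$\|P^\perp Y'Y^+\|+\|Y^+Y'Q^\perp\|\le10g,\qquad\|(Y^+)'\|\le\frac{60g}{s},\qquad\|N'\|_2\le f+10g\|N\|_2 .$$

*Proof.* Let $Z_{ij}$ be the entries of $Z$ in full singular bases $(u_i)$, $(v_j)$ of $Y$, and let $\sigma_j=0$ for $j>r$. Put
$$q=\sum_{i,j}\frac{s\,|Z_{ij}|^2}{(s+\sigma_i)(s+\sigma_j)} .$$
We first show that $\int q\,d\tau\lesssim\lambda$.

Let $\psi(x)=x/(s+|x|)$ and $\Psi(Y)=\sum_j\psi(\sigma_j)u_jv_j^*$. Since $\psi$ is odd, $\Psi(Y)$ is the upper right block of $\psi(\mathbf Y)$, where $\mathbf Y=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}$ is the Hermitian dilation of $Y$. As $\psi\in C^1$, the derivative of $\psi(\mathbf Y)$ acts in an eigenbasis by entrywise multiplication with the divided differences $\psi[x,y]$ at the eigenvalues [5, Thm. V.3.3]. Distinguishing equal and opposite signs of $x$ and $y$, one finds
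$$\frac{s}{(s+|x|)(s+|y|)}\le\psi[x,y]\le\frac2{s+\max(|x|,|y|)} .$$

The lower bound gives $\langle D\Psi[Z],Z\rangle\ge q$. The dilation of $\Omega Y+Y\Theta$ is $\mathbf K\mathbf Y+\mathbf Y\mathbf K^*$ with $\mathbf K=\operatorname{diag}(\Omega,\Theta^*)$. The upper bound thus gives $\|D\Psi[\Omega Y+Y\Theta]\|\le4$.

The map $\Psi$ takes $\mathcal M_r$ to itself and preserves $P$ and $Q$. Hence $D\Psi[Z]$ is tangent at $Y$, and so orthogonal to $N$. With $\|\Psi(Y)\|\le\sqrt r$ we obtain from (9)
$$\langle\Psi(Y),R\rangle'\ge q-4\|R\|-\sqrt r\,\|R'\| .$$
Integration and Lemma 2 give $\int q\lesssim\lambda$. We take $f=\|R'\|+2\|R\|+10q$.

Now let $\sigma_r\ge s/4$. Then $s+\sigma_j\le5\sigma_j$ for $j\le r$, and the definition of $q$ gives
$$\|P^\perp ZY^+\|^2\le\frac{20q}s,\quad\|Y^+ZQ^\perp\|^2\le\frac{20q}s,\quad\|Y^+ZY^+\|^2\le\frac{400q}{s^3},\quad\|P^\perp ZY^+ZQ^\perp\|\le5q .$$
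By (9), each of $\|P^\perp Y'Y^+\|$ and $\|Y^+Y'Q^\perp\|$ is at most $5g$, and $\|Y^+Y'Y^+\|\le20g/s$. The bound for $(Y^+)'$ follows from the differential form of (7).

Finally, $N'=P^\perp R'Q^\perp-P'RQ^\perp-P^\perp RQ'$. By (6),
$$P'RQ^\perp=P^\perp\Omega PRQ^\perp+P^\perp ZY^+ZQ^\perp+(P^\perp Y'Y^+)^*N .$$
Its spectral norm is at most $\|R\|+5q+5g\|N\|_2$. The term $P^\perp RQ'$ has the same bound. ∎

### 3.4 Instability caused by the normal component

Put $\rho=1/(300d)$, and let $0<s\le1$ and $\nu\ge s$. We call a solution with values in $\mathcal B$ *$(s,\nu)$-trapped* on $\mathcal I=[a,a+\Delta]\subset[0,\tau_*]$ if

- (T1) $s/2<\sigma_r(Y(a))\le s$ and $\|N(a)\|_2\ge\nu$;
- (T2) $\|Y^+-Y^+(a)\|_2\le\rho\|Y^+(a)\|_2$ and $\|N-N(a)\|_2\le\rho\|N(a)\|_2$ on $\mathcal I$;
- (T3) $\int_{\mathcal I}\bigl(L+\|P^\perp Y'Y^+\|+\|Y^+Y'Q^\perp\|\bigr)\,d\tau\le\rho$.

**Lemma 4.** *The values $Y(a)$ of the $(s,\nu)$-trapped solutions form a set of volume at most*
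$$(CLd/s^2)^d\,\exp\bigl(-\nu\Delta/(4s)\bigr),$$
*where $C$ is an absolute constant.*

*Proof.* Cover $\mathcal B$ by at most $(13/\omega)^d$ cells of diameter at most $\omega=\rho s^2/(12L)$. In a cell that contains trapped values, fix one of them, $Y_*$, with normal component $N_*$. By (6) and (7), every other trapped value in the cell satisfies
$$\|N(a)-N_*\|_2\le9L\omega/s\le\rho\|N_*\|_2,\qquad\|Y^+(a)-Y_*^+\|_2\le12\omega/s^2\le\rho\|Y_*^+\|_2 .$$
By (T2), the relative deviations from $N_*$ and $Y_*^+$ are at most $3\rho$ throughout $\mathcal I$.

Consider the real-linear operator
$$\mathcal WE=Y_*^{+*}E^*N_*+N_*E^*Y_*^{+*}$$
on $\mathbb K^{m\times n}$. It is symmetric and annihilates the normal space at $Y_*$. Let $(u,v)$ be a leading singular pair of $N_*$, and $(u_r,v_r)$ the $r$-th singular pair of $Y_*$. The unit tangent matrix $\xi=(uv_r^*+u_rv^*)/\sqrt2$ is an eigenvector of $\mathcal W$ with eigenvalue
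$$K=\|N_*\|_2\,\|Y_*^+\|_2\ge\nu/s .$$
There are at most $d-1$ further eigenvalues. Hence some interval $(\mu_-,\mu_+)\subset[K/2,K]$ of length $\mu=K/(2d)$ contains none. Let $\Pi_+$ be the spectral projection for the eigenvalues $\ge\mu_+$.

By (8) and (T3), the difference $E$ of two trapped solutions from the cell satisfies
$$\|E'-\mathcal WE\|\le(14\rho K+b)\|E\|\le(\mu/8+b)\|E\|,\qquad\int_{\mathcal I}b\,d\tau\le2\rho,$$
with a function $b\ge0$. For $x=\|\Pi_+E\|$ and $y=\|E-\Pi_+E\|$ we thus have, almost everywhere,
$$x'\ge\mu_+x-(\mu/8+b)(x+y),\qquad y'\le\mu_-y+(\mu/8+b)(x+y).$$

Suppose that, in the chart (3) at $Y_*$, the coordinates of the two values at $a$ differ by $\zeta\xi$ with real $\zeta\ne0$. Then $x(a)=|\zeta|$ and $y(a)\le|\zeta|/2$. The quotient $z=y/x$ satisfies
$$z'\le-\mu z+(\mu/8+b)(1+z)^2 ,$$
which is at most $4b$ when $1/2\le z\le1$. Since $4\int b<1/2$, we have $z<1$ on $\mathcal I$. Consequently $x'\ge(K/4-2b)x$. As $x\le6$, it follows that $|\zeta|\le7e^{-K\Delta/4}$.

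Every line in the direction $\xi$ therefore meets the coordinates of the trapped values in a set of length at most $7e^{-\nu\Delta/(4s)}$. The cross-section of the chart domain has volume at most $1$. By Fubini's theorem, the cell contributes at most $2^d\cdot7e^{-\nu\Delta/(4s)}$. Summing over the cells gives the result. ∎

### 3.5 Proof of Proposition 1

We include the null set of Lemma 1(b) in $\mathcal E$, which gives the extension to $t_1$. Let $[\tau_0,\tau_1]$ correspond to $[t_0,t_1]$. By Lemmas 2 and 3 there is a number $\beta$ with $\lambda\le\beta\lesssim\lambda$ that bounds $\|N\|$ and $\int f$, for all solutions under consideration and all $s$.

For $j=0,1,2,\dots$ put
$$s_j=2^{-j}\vartheta,\qquad H_j=(j+1)H,\qquad\nu_j=4000\,LH_j\,\rho^{-1}\sqrt{s_j\beta},$$
where $1\le H\lesssim1$ is chosen below. For $\nu_j\le\nu\le\beta$ put
$$\Delta=\frac{4H_js_j}{\nu},\qquad\theta=\frac{\rho^2\nu}{4\cdot10^6H_j}.$$
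Then $L\Delta\le\rho/1000$, $\ \sqrt{\Delta\theta/s_j}=\rho/1000$ and $\theta\le\rho\nu/4$.

*Most times are trapped.* Take $f$ from Lemma 3 with $s=s_j$. Suppose that (T1) holds at $a$, that $\mathcal I=[a,a+\Delta]\subset[\tau_0,\tau_1]$, and that $\int_{\mathcal I}f\le\theta$. We claim that $Y$ is $(s_j,\nu)$-trapped on $\mathcal I$.

The Cauchy–Schwarz inequality gives $\int_{\mathcal I}g\le\rho/500$. As long as $\sigma_r\ge s_j/4$, Lemma 3 yields $\|Y^+-Y^+(a)\|\le\rho/s_j$, which in turn implies $\sigma_r\ge s_j/3$. The bounds of Lemma 3 thus hold on all of $\mathcal I$. They give (T3) and the first part of (T2). For $e=\max_{\mathcal I}\|N-N(a)\|_2$ they give
$$e\le\theta+\frac\rho{50}\bigl(\|N(a)\|_2+e\bigr),$$
which implies the second part of (T2). This proves the claim.

By Markov's inequality, the times $a\in[\tau_0,\tau_1]$ with $a+\Delta>\tau_1$ or $\int_a^{a+\Delta}f>\theta$ have measure at most
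$$\Delta+\Delta\beta/\theta\le2\Delta\beta/\theta\le2\nu_j^2/\nu^2 .$$
At each time, $\sigma_r$ lies in exactly one interval $(s_j/2,s_j]$. Writing $\|N\|_2$ as an integral over the levels $\nu$, we obtain
$$\int_{\tau_0}^{\tau_1}\|N\|_2\,d\tau\le(\tau_*+2)\sum_{j\ge0}\nu_j+\Xi(Y(t_0)),\qquad \Xi(Y_0)=\sum_{j:\,\nu_j<\beta}\int_{\nu_j}^\beta|\mathcal T_{j,\nu}(Y_0)|\,d\nu . \tag{10}$$
Here $\mathcal T_{j,\nu}(Y_0)$ is the set of $a\ge\tau_0$ such that the solution starting from $Y_0$ stays in $\mathcal B$ up to $a+\Delta$ and is $(s_j,\nu)$-trapped on $[a,a+\Delta]$. The function $\Xi$ is measurable, by continuous dependence on starting values, and does not depend on $t_1$.

*Few solutions are trapped.* By Fubini's theorem and Lemmas 1(a) and 4,
$$\int_{\mathcal M_r}\Xi\,d\operatorname{vol}\le\beta\tau_*e^{dL}\sum_{j\ge0}(CLd/s_j^2)^d\,e^{-(j+1)H}.$$
Since $\log(1/s_j)\le\Lambda+j$, some $H\lesssim1$ makes the right-hand side at most $\vartheta\exp(-\Lambda^4)$. We add to $\mathcal E$ the set $\{\Xi>\vartheta\}$, whose volume is then at most $\exp(-\Lambda^4)$.

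Outside $\mathcal E$, the right-hand side of the inequality in (10) is $\lesssim\sqrt{\lambda\vartheta}$, because $\sum_j(j+1)2^{-j/2}$ converges. The result follows with $\|N\|\le\sqrt m\,\|N\|_2$. ∎

## 4 Error and rank bounds

### 4.1 Small singular values of the approximation

An error bound $\lambda$ gives by itself only $\sigma_r(Y)\le(\lambda+\delta)/\sqrt{r-r_0}$. To use Proposition 1 we must gain a power of $\Lambda$. Condition 3 provides this gain.

**Lemma 5.** *Assume conditions 1–3 and (4), with $e^{-\Lambda}\le\delta\le1$. Let $Y$ start from $\bar Y$ and solve (2) piecewise, with jumps of total norm at most $\bar\eta$, the initial padding included. Suppose that $\|Y-A\|\le\lambda\le1$ on $[0,t]$. There is $c_1=c_1(L)\ge1$ such that, for $k\ge1$ and $p\ge c_1r_0\gamma(k)\log(2/\delta)$,*
$$\sigma_p(Y(t))\le\Lambda^{c_1}\Bigl((\lambda+\delta)\frac{L^k}{k!}+\bar\eta+\chi\delta\Bigr).$$
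*Here $\chi=0$ under the condition on $G$ in Theorem 1(a), and $\chi=1$ otherwise.*

*Proof.* Choose a polynomial of degree $M\le C(L)\log(2/\delta)$ that is within $\delta$ of $A$ on $[0,1]$. Let $\mathcal K_0\subset\mathbb K^m$ be spanned by the columns of

- $\bar Y$;
- best rank-$r_0$ approximations of $A$ at the $M+1$ Chebyshev points;
- all $G(t)$, if $\chi=0$.

Define $\mathcal K_i=\mathcal K_{i-1}+\sum_jB_j\mathcal K_{i-1}$, and let $\Pi_i^\perp$ be the orthogonal projection onto $\mathcal K_i^\perp$. For large $c_1$ we have $\dim\mathcal K_k\le(M+3)r_0\gamma(k)<p$. With $x_i=\|\Pi_i^\perp Y\|$, it follows that $\sigma_p(Y)\le x_k$.

The Lebesgue constant of the Chebyshev points is at most $M+1$ [16, Ch. 15]. Hence
$$\|\Pi_0^\perp A\|\le(2M+3)\delta\lesssim\delta\quad\text{on }[0,1],$$
and so $x_0\lesssim\lambda+\delta$. Markov's inequality for polynomials, applied to $\Pi_0^\perp\hat A$, gives also $\|\Pi_0^\perp\dot A\|\lesssim\delta$.

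For $i\ge1$ we have $\Pi_i^\perp B_j=\Pi_i^\perp B_j\Pi_{i-1}^\perp$. From $G=\dot A-\sum_jB_jAC_j(t,A)$ we therefore obtain $\|\Pi_i^\perp G\|\lesssim\delta$. If $\chi=0$, this norm vanishes.

The matrix $\Pi_i^\perp Y$ is tangent at $Y$, because it is annihilated by $Q^\perp$ from the right. The normal component thus drops out of
$$\tfrac12\frac d{dt}x_i^2=\langle\Pi_i^\perp Y,F(t,Y)\rangle\le x_i\bigl(Lx_{i-1}+\|\Pi_i^\perp G\|\bigr).$$
Since $\Pi_i^\perp\bar Y=0$, we arrive at
$$x_i(t)\le\alpha+L\int_0^tx_{i-1}\,dt,\qquad\alpha=\bar\eta+\max_{[0,1]}\|\Pi_1^\perp G\| .$$
Iteration gives $x_k\le e^L\alpha+(L^k/k!)\sup x_0$. ∎

### 4.2 Proof of Theorem 1

Write $\Gamma=\Lambda^{c_0}$. The constants $c_0,c_1$ are already fixed, and $c$ is chosen large in terms of them and of $L$.

The density of a padding is at most $(8d/\eta)^d\le\exp(4\Lambda^3)$. It therefore falls into the set $\mathcal E$ of Proposition 1 with probability at most
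$$\exp(4\Lambda^3-\Lambda^4)\le e^{-\Lambda}/\Lambda . \tag{11}$$
As long as $Y$ stays in $\mathcal B$, Gronwall's inequality gives
$$\|Y(t)-A(t)\|\le e^\ell\Bigl(\|\bar Y-A_0\|+\bar\eta+\int_0^t\|N\|\,dt\Bigr), \tag{12}$$
where $\bar\eta=\eta$ in the fixed-rank case.

(a) Put $\lambda=3e^\ell\delta\le1$ and $\vartheta=\delta^2/(4\Gamma^2\lambda)$. For large $c$ we have $e^{-\Lambda}\le\eta\le\vartheta\le\delta/2$. Suppose that $Y(0)\notin\mathcal E$. Let $t_1\le1$ be the supremum of the times up to which $Y$ exists and stays within $\lambda$ of $A$. On $[0,t_1)$, Lemma 5 and (5) give
$$\sigma_r(Y)\le\Lambda^{c_1}\bigl((\lambda+\delta)\Lambda^{-2c}+\Lambda^{-c}\delta\bigr)\le\vartheta$$
for large $c$.

By Proposition 1, $Y$ extends to $t_1$ and $\int_0^{t_1}\|N\|\,dt\le\Gamma\sqrt{\lambda\vartheta}=\delta/2$. By (12), the error on $[0,t_1]$ is at most $2e^\ell\delta$. This is strictly less than $\lambda$, so $t_1=1$.

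(b) Put $\vartheta=2\Lambda^{c_1}\delta$ and $\lambda=16e^{2\ell}\Gamma^2\vartheta$. For large $c$ we have $\lambda\le\Lambda^c\delta\le1$. With $t_1$ defined as before, Lemma 5 gives $\sigma_r(Y)\le\vartheta$ on $[0,t_1)$. For $Y(0)\notin\mathcal E$, Proposition 1 and (12) bound the error by
$$e^\ell\bigl(2\delta+\Gamma\sqrt{\lambda\vartheta}\bigr)\le\lambda/2 .$$
Again $t_1=1$. ∎

### 4.3 Proof of Theorem 2

(a) Put $\lambda=16e^{2\ell}\Lambda^2\Gamma^2\vartheta$, so that $\lambda\le\delta\le1$ for large $c$. There are fewer than $m\le\Lambda$ paddings. Given the past, the starting time and the rank of a stage are fixed, and so is its exceptional set. By (11), all paddings avoid their exceptional sets with probability at least $1-e^{-\Lambda}$. We argue on this event.

Each stage starts with $\sigma_r\le\eta<\vartheta$ and keeps $\sigma_r\le\vartheta$ by construction. As long as the error is at most $\lambda$, Proposition 1 applies to every stage, and no stage breaks down. With $\bar\eta\le\Lambda\eta\le\vartheta$, the estimate (12) gives
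$$\|Y(t)-A(t)\|\le e^\ell\bigl(2\vartheta+\Lambda\Gamma\sqrt{\lambda\vartheta}\bigr)\le\lambda/2 .$$
This includes the values just after a padding, and a final stage with the full equation has $N=0$. The error therefore never reaches $\lambda$.

(b) By Lemma 5 and (5), for large $c$ and all $t$,
$$\sigma_{r_*}(Y(t))\le\Lambda^{c_1}\bigl(2\Lambda^{-c}+\Lambda^{1-c}\bigr)\vartheta<\vartheta .$$
A stage of rank $r_*$ thus never triggers an increase. The rank starts at a value at most $r_0+1\le r_*$ and grows in steps of one, which proves the claim. ∎

## 5 The rank-adaptive integrator and two counterexamples

A step of the BUG integrator [7] from $Y=USV^*$ solves
$$\dot K=F(t,KV^*)V$$
over one step of size $h$, starting from $US$. It takes a basis $\hat U$ whose range contains those of $U$ and of the final $K$, and forms $\hat V$ likewise from the adjoint equation. It then solves the Galerkin equation for matrices $\hat U\hat S\hat V^*$, starting from $Y$, and truncates the result to the tolerance $\vartheta$. We assume that the substeps are solved exactly.

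### 5.1 Small tolerances and step sizes

**Corollary 1.** *In the setting of Theorem 1(a), start the BUG integrator from the padded value $Y(0)$. With probability at least $1-e^{-\Lambda}$ there is $\vartheta_0>0$, depending on $Y(0)$, such that its results $Y_i$ satisfy*
$$\limsup_{h\to0}\ \max_{ih\le1}\|Y_i-A(ih)\|\le2e^\ell\delta\qquad\text{for all }\ 0<\vartheta<\vartheta_0 .$$

*Proof.* On the event of Theorem 1(a), let $\vartheta_0=\min_t\sigma_r(Y(t))>0$. Consider a step from a matrix $Y$ in a sufficiently small compact neighbourhood of this trajectory in $\mathcal M_r$.

The final $K$ equals $US+hFV+O(h^2)$, so $(I-\hat U\hat U^*)FV=O(h)$. In the same way, $U^*F(I-\hat V\hat V^*)=O(h)$. The Galerkin increment is therefore $O(h)$, with tangential part $h(F-N)+O(h^2)$.

For small $h$ the truncation retains exactly $r$ singular values. Its derivative at $Y$ is the tangent projection [1], so it returns $Y+h(F-N)+O(h^2)$. The integrator is thus consistent with (2) near the trajectory, and converges to $Y(t)$ as $h\to0$. ∎

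This argument gives no control of how small $\vartheta$ and $h$ must be.

### 5.2 Failure for every starting value of rank one

Without padding, decreasing the tolerance need not help. The examples in [3, 14] show this for particular starting values. It can in fact happen for all starting values of rank one at once.

Let $n$ be divisible by $4$, and let $T_1,T_2$ be anticommuting, skew-symmetric, orthogonal $n\times n$ matrices. Consider the real equation with
$$F(Y)=T_1Y+YT_1^\top+T_2YT_2^\top .$$

**Proposition 2.** *Let $Y_0=A_0=uv^\top$ with arbitrary unit vectors $u,v$. Then $\operatorname{rank}A(t)\le4$. For all $0<h\le1$ and $0\le\vartheta<1$, the BUG integrator satisfies*
$$\|Y_i-A(ih)\|\ge\sinh(ih)/\sqrt2 .$$

*Proof.* The columns of $A(t)$ stay in the span of $u$, $T_1u$, $T_2u$ and $T_1T_2u$.

By skew-symmetry, the $K$-equation reduces to $\dot K=T_1K$. The augmented matrix has full rank $2$, and we may take $\hat U=(u,T_1u)$. Likewise $\hat V=(v,T_1v)$. Both ranges are invariant under $T_1$. Since $T_2$ and $T_2T_1$ are skew-symmetric, $\hat U^\top T_2\hat U=0$. The Galerkin step therefore ignores the last term of $F$. By induction,
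$$Y_i=e^{ihT_1}Y_0\,e^{ihT_1^\top}.$$

Put $X=(Y_0+T_1Y_0T_1^\top)/2$ and $W=T_2XT_2^\top$, both of norm $1/\sqrt2$. The skew-symmetric operator $Y\mapsto T_1Y+YT_1^\top$ annihilates $X$ and $W$. The symmetric operator $Y\mapsto T_2YT_2^\top$ interchanges them. From $\langle A_0,X\rangle=1/2$ and $\langle A_0,W\rangle=0$ we obtain $\langle A(t),W\rangle=\tfrac12\sinh t$. On the other hand, $\langle Y_i,W\rangle=0$. ∎

After scaling $A_0$, this equation satisfies conditions 1–3, so Theorem 2 applies to it.

### 5.3 The Kronecker structure cannot be dropped

**Proposition 3.** *For all large $m=n$ there is a real affine equation that satisfies conditions 1 and 2 with an absolute constant $L$, and (4) with $r_0=1$, $\bar Y=A_0=0$ and $\delta=\exp(-2\log^2n)$, and has the following property. For $r=n-1$, $\eta=e^{-n}$ and a suitable choice of the completing columns, every outcome of the padding gives*
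$$\|Y(1)-A(1)\|\ge\tfrac12\sqrt\delta-2\delta .$$

For $\Lambda=n$, this exceeds $\Lambda^c\delta$ for every fixed $c$ once $n$ is large.

*Proof.* Let $e$ be the last unit vector and $\Pi=I-ee^\top$. With $K=\log^2n$ and $a(t)=\delta(\cosh Kt-1)$, put
$$F(t,Y)=\dot a\,ee^\top+(\delta+a-e^\top Ye)\,\Pi/\sqrt r .$$
The solution is $A(t)=a\,ee^\top+\delta t\,\Pi/\sqrt r$. Conditions 1 and 2 and (4) follow from $\delta=e^{-2K}$.

Pad with $Y_*=\eta'\Pi$, and define
$$\sigma(t)=\eta'+\frac{\delta\sinh Kt}{K\sqrt r},\qquad E=Y-\sigma\Pi,\qquad z=\|E\|/\sigma .$$
Then $z(0)\le3/16$ and $\dot a/\sigma\le K^2\sqrt r$. From $P^\perp\Pi=-P^\perp E/\sigma$ and the equality of ranks we get $\|Pe\|=\|P^\perp\Pi\|\le z$, and likewise for $Q$. Equation (2) then gives
$$\frac d{dt}\|E\|\le2\dot az+\dot\sigma z^2+\|E\| .$$
With $\kappa=2K^2\sqrt r+1$, this implies $\dot z\le\kappa z-(\dot\sigma/\sigma)\,z(1-z)$.

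Let $\zeta=z/(1-z)$, so that $\zeta(0)<1/4$. As long as $\zeta\le1$, we have $\frac d{dt}(\sigma\zeta)\le2\kappa\,\sigma\zeta$, and hence
$$\sigma\zeta\le\tfrac14\eta'e^{2\kappa t}.$$
For $t\le1/(2\kappa)$ this gives $\zeta<1$, because $\sigma\ge\eta'$. For larger $t$ we use $\sigma\ge\delta t/\sqrt r$ and obtain $\zeta\le\kappa e^{2\kappa}\eta/\delta<1$ for large $n$.

So $z\le1/2$ throughout, $Y$ exists on $[0,1]$, and $\|E(1)\|\le\eta e^{2\kappa}\le\delta$ for large $n$. Finally,
$$e^\top\bigl(A(1)-Y(1)\bigr)e\ge a(1)-\delta\ge\tfrac12\sqrt\delta-2\delta. \qquad∎$$
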